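# Over-approximating reachable sets of Lipschitz systems via support vector data description: improved margins and a minimax lower bound

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how much the Support Vector Data Description (SVDD) of independent random trajectories must be enlarged to contain a whole reachable set. The dynamics and the feature map are Lipschitz, and the sampling distributions put a guaranteed mass on small balls. For $n$ states, $m$ inputs, horizon $T$ and $p\le\infty$ features, a small margin $\tau$ is valid with confidence $1-\beta$ after $O(\tau^{-(n+mT)}\ln(\min\{p+1,1/\tau\}/\beta))$ trajectories. The observed number of support vectors can also take the place of $p$. Earlier arguments need at least twice this exponent, a factor $p$, or a factor $\ln(1/\tau)$ even for fixed $p$. For $n\ge2$ and uniform sampling on Euclidean balls, we prove a lower bound for all estimators that return an enclosing feature-space ball with excess radius at most $\tau$. As $\tau\to0$, it matches the leading term of the upper bound for finite $p$ and large $(p+1)/\beta$, and is within a factor of three for $p=\infty$.**

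## I. Introduction

Safety verification often calls for a set that contains every state a system can reach. When a model is available, such a set can be obtained by set propagation [2]. Without a model, it has to be inferred from trajectories. Many data-driven methods bound the probability that one more random trajectory leaves the computed set [3], [4]. This paper concerns the stronger requirement that, with high confidence, no reachable state lies outside it.

Wang, Chen, Jungers and Yu [1] obtained such a guarantee for SVDD [6], which encloses the data in the smallest ball of a $p$-dimensional feature space. Building on [7], [8], they observed that the optimal radius depends on only $p+1$ reachable states, so that only these need to be approached by samples. The cost of the feature dimension is then only logarithmic. However, passing from the radius to containment requires a bound on the displacement of the center, and this introduces a square root. Their Theorem 2 needs on the order of $\tau^{-2(T+1)\max\{n,m\}}$ trajectories to certify a margin $\tau$.

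Two known arguments avoid the square root. The first covers the reachable set, or its boundary, by samples [9], [10]. For autonomous flows and the Hausdorff distance, Liu, Tabbara, Sibai and Mallada [11], [12] recently showed that covering is minimax optimal up to logarithmic and dimension-dependent factors. The second bounds the violation probability of a scenario program [13] and converts it into a worst-case violation, as done by Kanamori and Takeda [14] and by Mohajerin Esfahani, Sutter and Lygeros [15]. Its cost is linear in $p$, or in the number of support vectors if the SVDD risk bound of [5] is used.

The table lists the resulting orders of the sample size for small $\tau$, with $d=n+mT$ and the system constants fixed. The two middle rows are obtained by combining the cited arguments with Lemma 4 below.

| Argument | Trajectories |
|---|---|
| Theorem 2 of [1] | $\tau^{-2(T+1)\max\{n,m\}}\ln((p+1)/\beta)$ |
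| Covering [9]–[12] | $\tau^{-d}(n\ln(1/\tau)+\ln(1/\beta))$ |
| Violation probability [13]–[15] | $\tau^{-d}(p+\ln(1/\beta))$ |
| Theorem 2 below | $\tau^{-d}\ln(\min\{p+1,1/\tau\}/\beta)$ |

Our improvement rests on the following observation. If the enlarged set fails to contain a reachable state, then the region excluded by SVDD contains all reachable states in some ball. This is far less likely than the excluded region having the same total mass. We quantify it by counting the balls whose deletion from the data changes the solution. The double counting goes back to Clarkson and Shor [16], Gärtner and Welzl [17], and Calafiore and Campi [18]. We also prove a lower bound, for $n\ge2$ and uniform sampling on Euclidean balls. It shows that the exponent $d$ and the factor $\ln((p+1)/\beta)$ are necessary, as $\tau\to0$, for any method that returns an enclosing feature-space ball with excess radius at most $\tau$.

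Section II fixes the setting. Section III treats general compact sets, and Section IV gives the upper and lower bounds for reachable sets. Section V evaluates the bounds on an example. The lower bound is proved in the Appendix.

**Notation.** We write $[T]=\{0,\dots,T\}$ and $a_+=\max\{a,0\}$. Euclidean and Hilbert norms are denoted by $\|\cdot\|$. The closed ball of $\mathbb R^n$ with center $x$ and radius $r$ is $\mathbb B_n(x,r)$, and $\mathbb B_n=\mathbb B_n(0,1)$. The feature space $\mathcal H$ is a real separable Hilbert space of dimension $p\in\{1,2,\dots,\infty\}$.

## II. Preliminaries and problem statement

Consider the system

$$\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t)),\qquad \mathbf x(0)\in X_0\subset\mathbb R^n,\quad \mathbf u(t)\in U\subset\mathbb R^m,\tag{1}$$

where $f$ is unknown, and let $\xi(t;x,\mathbf u)$ be its solution. The reachable set $\mathcal R_t$ consists of all $\xi(t;x,\mathbf u)$ with $x\in X_0$ and inputs in $U$. We fix a horizon $T\ge1$ and put $\mathcal R_{[T]}=\bigcup_{t\in[T]}\mathcal R_t$ and $d=n+mT$.

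The data are $N$ trajectories of length $T$. Initial states have distribution $\mathbb P_{X_0}$ on $X_0$, input values have distribution $\mathbb P_U$ on $U$, and all of them are independent. We seek a set that contains $\mathcal R_T$ with probability at least $1-\beta$, under the following conditions.

**Assumption 1.** *The sets $X_0$ and $U$ are nonempty and compact.*

**Assumption 2.** *For some $L_x,L_u>0$, the inequality*
$$\|f(x_2,u_2)-f(x_1,u_1)\|\le L_x\|x_2-x_1\|+L_u\|u_2-u_1\|\tag{2}$$
*holds on $\mathcal R_{[T]}\times U$.*

**Assumption 3.** *For some $\kappa_x,\kappa_u,\bar r_x,\bar r_u>0$ and all $x\in X_0$, $u\in U$,*
$$\mathbb P_{X_0}\{\mathbb B_n(x,r)\}\ge\kappa_xr^n\quad(0\le r\le\bar r_x),\qquad \mathbb P_U\{\mathbb B_m(u,r)\}\ge\kappa_ur^m\quad(0\le r\le\bar r_u).$$

Assumptions 1 and 2 are those of [1]. Assumption 3 is the standardness condition of set estimation [21]. In [1, Proposition 2] it is derived for uniform distributions from conditions on sublevel sets. We assume it directly.

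For the uniform distribution on $\mathbb B_n$, every $\kappa_x<1/2$ is admissible if $\bar r_x$ is small enough. To see this, write $x=\|x\|v$ with $\|v\|=1$, and let $r\le1$. If $w\in\mathbb B_n$ and $\langle w,v\rangle\le-r/2$, then $\|x+rw\|^2\le\|x\|^2+r^2(1-\|x\|)\le1$. These $w$ fill a fraction of $\mathbb B_n$ that tends to $1/2$ as $r\to0$.

## III. Learning regular compact sets

Throughout this section, $S\subset\mathbb R^n$ is compact, $\mathbb P_S$ is a Borel probability measure on $S$, and $\Phi:\mathbb R^n\to\mathcal H$ is $L$-Lipschitz on $S$. The data set $\omega_N$ consists of $N$ independent samples from $\mathbb P_S$.

### A. Support vector data description

For a nonempty finite set $\omega\subseteq S$, define

$$(c(\omega),\gamma(\omega)):=\arg\min_{c,\gamma}\ \gamma\quad\text{s.t.}\quad\|\Phi(x)-c\|\le\gamma\ \ \forall x\in\omega.\tag{3}$$

We also write
$$\mathcal S(c,\gamma):=\{x\in\mathbb R^n:\|\Phi(x)-c\|\le\gamma\},\qquad\gamma^*:=\inf_c\max_{x\in S}\|\Phi(x)-c\|,$$
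so that $\gamma(\omega)\le\gamma^*$. The next lemma collects standard facts.

**Lemma 1.** *(i) Problem (3) has a unique solution $(c,\gamma)$. There are weights $\lambda_x\ge0$, $x\in\omega$, with sum one and at most $p+1$ of them nonzero, such that $c=\sum_x\lambda_x\Phi(x)$, and $\|\Phi(x)-c\|=\gamma$ whenever $\lambda_x>0$.*

*(ii) If $\emptyset\ne\omega'\subseteq\omega$, then $\gamma(\omega)^2\ge\gamma(\omega')^2+\|c(\omega)-c(\omega')\|^2$.*

*Proof:* The center can be sought in the finite-dimensional span of $\Phi(\omega)$, so a minimizer exists. The optimality conditions and Carathéodory's theorem give the weights. For every $y\in\mathcal H$,
$$\sum_x\lambda_x\|\Phi(x)-y\|^2=\gamma^2+\|y-c\|^2.\tag{4}$$
This proves uniqueness. Applying (4) to $\omega'$ with $y=c(\omega)$ proves (ii). □

A *basis* of $\omega$ is a nonempty subset $B$ with $\gamma(B)=\gamma(\omega)$. By Lemma 1(ii), all sets between $B$ and $\omega$ have the same solution. Let $s(\omega)$ be the smallest size of a basis. By (4), the support vectors $\{x:\lambda_x>0\}$ form a basis, so $s(\omega)$ is at most their number and at most $p+1$. Lemma 1(ii), applied to the union of two nearby data sets, also shows that the solution is continuous in the data. The events below are therefore measurable.

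Fix $\sigma\ge0$ and $\bar s\in\{1,2,\dots,\infty\}$, and set
$$H:=\min\{p+1,\ \bar s+1,\ 1+2\gamma^*/\sigma\},\tag{5}$$
where the last entry is $\infty$ if $\sigma=0$.

We say that a nonempty finite set $\omega$ *misses* $A\subseteq S$ if
$$s(\omega)\le\bar s\quad\text{and}\quad A\cap\mathcal S(c(\omega),\gamma(\omega)+\sigma)=\emptyset.$$
In that case $\omega\cap A=\emptyset$. We say that $A$ is *critical* for $\omega$ if $\omega\cap A\ne\emptyset$, and $\omega\setminus A$ is nonempty and misses $A$. The key deterministic fact is that few sets can be critical at once.

**Lemma 2.** *Let $(A_j)$ be a finite family of subsets of $S$ such that each point lies in at most $\Lambda$ of them. For any finite $\omega\subseteq S$, there are at most $\Lambda H$ indices $j$ for which $A_j$ is critical.*

*Proof:* Write $\omega_j=\omega\setminus A_j$, and assume that some $A_j$ is critical. We treat each finite entry of (5).

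(a) Let $B$ be a basis of $\omega$ with $|B|\le p+1$. If $A_j\cap B=\emptyset$, then $B\subseteq\omega_j\subseteq\omega$. Hence $\omega_j$ has the same solution as $\omega$. This solution covers $\omega\cap A_j$, so $A_j$ is not critical. Thus every critical set meets $B$, and there are at most $\Lambda(p+1)$ of them.

(b) Among the critical indices, choose $j$ with the largest $\gamma(\omega_j)$. Take a basis $B$ of $\omega_j$ with $|B|\le\bar s$ and a point $z\in\omega\cap A_j$. Suppose that $A_l$ is critical and disjoint from $B$. Then $B\subseteq\omega_l$, and
$$\gamma(\omega_l)\ge\gamma(B)=\gamma(\omega_j)\ge\gamma(\omega_l).$$
Hence $\omega_l$, $B$ and $\omega_j$ have the same solution. It does not cover $z$, so $z\notin\omega_l$, that is, $z\in A_l$. Thus every critical set meets $B\cup\{z\}$, and there are at most $\Lambda(\bar s+1)$ of them.

(c) Let $\sigma>0$. This part is in the spirit of core-set arguments [19]. Let $(c,\gamma)$ and $\lambda$ be the solution and weights of $\omega$, and put $a_j=\sum_{x\in\omega\cap A_j}\lambda_x$. Since $\sum_ja_j\le\Lambda$, it suffices to show that $a_j\ge\sigma/(\sigma+2\gamma^*)$ when $A_j$ is critical. We may assume $a_j<1$.

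Let $(c',\gamma')$ be the solution of $\omega_j$ and $\nu=\|c'-c\|$. Some point of $\omega_j$ has positive weight, so $\gamma\le\gamma'+\nu$. For $z\in\omega\cap A_j$,
$$\gamma'+\sigma<\|\Phi(z)-c'\|\le\gamma+\nu\le\gamma'+2\nu,$$
and therefore $\nu>\sigma/2$. For $x\in\omega_j$ with $\lambda_x>0$, Lemma 1(ii) gives
$$2\langle\Phi(x)-c,c'-c\rangle=\gamma^2+\nu^2-\|\Phi(x)-c'\|^2\ge\gamma^2+\nu^2-\gamma'^2\ge2\nu^2.$$
For every $x\in\omega$, the inner product is at least $-\gamma\nu$. Its $\lambda$-average is zero, so $(1-a_j)\nu^2\le a_j\gamma\nu$. Hence $a_j\ge\nu/(\nu+\gamma)\ge\sigma/(\sigma+2\gamma^*)$. □

### B. Probabilistic set over-approximations

For $y,a\ge1$, define
$$\psi(y):=\sqrt y\,e^{1-y},\qquad\chi(a):=\ln(ea)+\ln\ln(ea).$$
The function $\psi$ is decreasing, and $b+\ln b\le b^2$ for $b=\ln(ea)\ge1$. Therefore
$$y\ge\chi(a)\quad\Longrightarrow\quad y\ge1\ \text{ and }\ \psi(y)\le1/a.\tag{6}$$

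The following lemma replaces the union bound in a covering argument. Its conclusion does not depend on the number of sets.

**Lemma 3.** *In Lemma 2, suppose that each $A_j$ is compact with $\mathbb P_S\{A_j\}\ge\epsilon$, and that $N\epsilon\ge1$. Then $\omega_N$ misses some $A_j$ with probability at most $\Lambda H\psi(N\epsilon)$.*

*Proof:* Let $q_j$ be the probability that $\omega_N$ misses $A_j$. Put $y=N\epsilon$ and $k=\lfloor y\rfloor\ge1$, and draw independent points $x_1,\dots,x_{N+k}$ from $\mathbb P_S$. For a set $I$ of $k$ indices, let $E_{j,I}$ be the event that $x_i\in A_j$ for all $i\in I$ and that $\{x_i:i\notin I\}$ misses $A_j$. By independence, $\mathbb P\{E_{j,I}\}\ge\epsilon^kq_j$.

On $E_{j,I}$ we have $I=\{i:x_i\in A_j\}$. For fixed $j$, these events are thus disjoint, and each implies that $A_j$ is critical for the full sample. Taking expectations in Lemma 2 yields
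$$\frac{y^k}{k!}\sum_jq_j\le\binom{N+k}{k}\epsilon^k\sum_jq_j\le\Lambda H.$$

It remains to check that $y^k/k!\ge1/\psi(y)$, or equivalently that $y^{k+1/2}e^{-y}/k!\ge1/e$. The left side is log-concave in $y$, so its minimum on $[k,k+1]$ is attained at an endpoint $l\in\{k,k+1\}$. There it equals $l^{l+1/2}e^{-l}/l!$, which is at least $1/e$ by Stirling's inequality. □

Define $\Lambda_\theta:=(1+2/\theta)^n$ for $0<\theta<2$, and $\Lambda_2:=1$. We can now state the counterpart of [1, Theorem 1].

**Theorem 1.** *Let $S\subset\mathbb R^n$ be compact and let $\Phi$ be $L$-Lipschitz on $S$. Let $r,\epsilon>0$ satisfy $N\epsilon\ge1$ and $\mathbb P_S\{\mathbb B_n(x,r)\cap S\}\ge\epsilon$ for all $x\in S$. For any $\theta\in(0,2]$, $\sigma\ge0$ and $\bar s\in\{1,2,\dots,\infty\}$, with $H$ as in (5),*
$$\mathbb P\Big\{s(\omega_N)\le\bar s\ \text{ and }\ S\not\subseteq\mathcal S\big(c(\omega_N),\gamma(\omega_N)+(1+\theta)Lr+\sigma\big)\Big\}\le\Lambda_\theta H\,\psi(N\epsilon).\tag{7}$$

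*Proof:* Choose a maximal subset $\{z_j\}$ of $S$ with pairwise distances greater than $\theta r$. It is finite, and every point of $S$ is within $\theta r$ of it. Let $A_j=\mathbb B_n(z_j,r)\cap S$.

For a given $x$, the balls $\mathbb B_n(z_j,\theta r/2)$ with $x\in A_j$ are disjoint and lie in $\mathbb B_n(x,(1+\theta/2)r)$. By comparing volumes, $x$ lies in at most $(1+2/\theta)^n$ sets $A_j$. If $\theta=2$, the $A_j$ are disjoint. So Lemma 3 applies with $\Lambda=\Lambda_\theta$.

On the event in (7), some $x\in S$ satisfies $\|\Phi(x)-c(\omega_N)\|>\gamma(\omega_N)+(1+\theta)Lr+\sigma$. Pick $j$ with $\|x-z_j\|\le\theta r$. Every $x'\in A_j$ is within $(1+\theta)r$ of $x$, and so $\|\Phi(x')-c(\omega_N)\|>\gamma(\omega_N)+\sigma$. Thus $\omega_N$ misses $A_j$, and Lemma 3 gives (7). □

**Remark 1.** Part (a) of Lemma 2 does not use the form of (3). Consider any scenario program with constraints $F(w,x)\le0$, $x\in\omega$, where $F$ is continuous, and $L$-Lipschitz in $x$. Suppose that each nonempty finite $\omega$ has a unique optimizer $w(\omega)$, measurable in the data, which is also optimal for some subset of at most $q$ constraints. Say that $\omega$ misses $A$ when $F(w(\omega),\cdot)>0$ on $A$. With $r,\epsilon,\theta$ as in Theorem 1, the same proof gives
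$$\mathbb P\Big\{\max_{x\in S}F(w(\omega_N),x)>(1+\theta)Lr\Big\}\le\Lambda_\theta\,q\,\psi(N\epsilon).$$
Here $N\epsilon$ needs to grow only like $\ln q$, whereas the route of [13]–[15] requires growth like $q$.

## IV. Data-driven reachability analysis

### A. Over-approximations of reachable sets

To apply Theorem 1, we need the mass of small balls under the distribution of $\mathbf x(t)$. For $t\in[T]$, let

$$\kappa_t:=\frac{n!\,(m!)^t\,\kappa_x\kappa_u^t}{(n+mt)!\;L_x^{\,nt+mt(t-1)/2}\,L_u^{\,mt}},\qquad\bar r_t:=\min\Big(\{L_x^t\bar r_x\}\cup\{L_x^lL_u\bar r_u:0\le l<t\}\Big).\tag{8}$$

**Lemma 4.** *Under Assumptions 1–3, $\mathbb P\{\|\mathbf x(t)-z\|\le r\}\ge\kappa_tr^{n+mt}$ for all $t\in[T]$, $z\in\mathcal R_t$ and $0\le r\le\bar r_t$.*

*Proof:* The computation is Dirichlet's integral. Let $Y,Z\ge0$ be independent, with $\mathbb P\{Y\le v\}\ge av^i/i!$ and $\mathbb P\{Z\le v\}\ge bv^j/j!$ for $v\in[0,r]$, where $i,j\ge1$. Then
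$$\mathbb P\{Y+Z\le r\}\ge\frac a{i!}\,\mathbb E(r-Z)_+^i=a\int_0^r\frac{(r-v)^{i-1}}{(i-1)!}\,\mathbb P\{Z\le v\}\,dv\ge\frac{ab\,r^{i+j}}{(i+j)!}.\tag{9}$$
If both hypotheses are reversed, so are the inequalities in (9).

Write $z=\xi(t;\bar x,\bar{\mathbf u})$. Iterating (2), as in [1, Lemma 3], gives
$$\|\mathbf x(t)-z\|\le L_x^t\|\mathbf x(0)-\bar x\|+\sum_{l=0}^{t-1}L_x^{t-1-l}L_u\|\mathbf u(l)-\bar{\mathbf u}(l)\|.\tag{10}$$
The terms on the right are independent. For $v\le\bar r_t$, their distribution functions are at least $\kappa_xL_x^{-nt}v^n$ and $\kappa_u(L_x^{t-1-l}L_u)^{-m}v^m$, respectively. Applying (9) $t$ times proves the claim. □

Let $(c_N,\gamma_N)$ solve (3) for the $N$ observed states at time $T$, and let $s_N$ be their smallest basis size. From now on, $\gamma^*$ refers to $S=\mathcal R_T$. Our main result is the following.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\Phi$ is $L$-Lipschitz on $\mathcal R_T$. Fix $\beta\in(0,1)$ and $\theta\in(0,2]$. For $a\ge1$, let*
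$$\Delta(a):=(1+\theta)L\left(\frac{\chi(\Lambda_\theta a/\beta)}{\kappa_TN}\right)^{1/(n+mT)}\tag{11}$$
*if $N\kappa_T\bar r_T^{\,d}\ge\chi(\Lambda_\theta a/\beta)$, and $\Delta(a):=\infty$ otherwise. For each of the following choices of $\tau$, the inclusion*
$$\mathcal R_T\subseteq\mathcal S(c_N,\gamma_N+\tau)$$
*holds with probability at least $1-\beta$:*

*(a) $\tau=\Delta(p+1)$, if $p<\infty$;*

*(b) $\tau=\Delta(2^ii(i+1))$, where $i=\lceil\log_2(s_N+1)\rceil$;*

*(c) $\tau=\sigma+\Delta(1+2\bar\gamma/\sigma)$, where $\sigma>0$ and $\bar\gamma\ge\gamma^*$ are fixed in advance.*

*Proof:* The set $\mathcal R_T$ is compact, being a continuous image of $X_0\times U^T$. An infinite margin cannot fail. If $\Delta(a)<\infty$, write $\Delta(a)=(1+\theta)Lr$, where $r\le\bar r_T$ is the root in (11). By Lemma 4, Theorem 1 applies to the distribution of $\mathbf x(T)$ with $\epsilon=\kappa_Tr^d$. Since $N\epsilon=\chi(\Lambda_\theta a/\beta)$, (6) shows that the right side of (7) is at most $\beta H/a$.

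For (a), take $\bar s=\infty$ and $\sigma=0$. For (c), take $\bar s=\infty$ and the given $\sigma$. In both cases $H\le a$.

For (b), fix an integer $i\ge1$ and take $\bar s=2^i-1$, $\sigma=0$ and $a=2^ii(i+1)$. The probability that this value of $i$ is observed and the inclusion fails is at most $\beta/(i(i+1))$. These bounds sum to $\beta$. □

In (b), $s_N$ can be replaced by the number of support vectors, because $\Delta$ is nondecreasing. In (c), one can take $\bar\gamma$ to be $L$ times the bound on the diameter of $\mathcal R_T$ given by (10). Both choices allow $p=\infty$, and so apply to Gaussian kernels. The last row of the table follows from (a), and from (c) with $\sigma=\tau/2$.

**Remark 2.** For $0<\epsilon\le\min\{\kappa_x\bar r_x^n,\kappa_u\bar r_u^m\}$, let
$$\eta=L_x^T(\epsilon/\kappa_x)^{1/n}+\sum_{l<T}L_x^lL_u(\epsilon/\kappa_u)^{1/m}.$$
The margin in [1, Theorem 2] is $L\eta+\sqrt{\gamma_NL\eta+(L\eta)^2/2}$. Its failure bound lies between $(1-\epsilon^{T+1})^N$ and $p+1$ times this number. At fixed confidence and with $\gamma^*>0$, that margin is of order $N^{-1/(2(T+1)\max\{n,m\})}$, compared with $N^{-1/(n+mT)}$ in (11).

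The square root can also be removed outside the range $r\le\bar r_T$. By (10), balls of radius $\eta$ centered in $\mathcal R_T$ have mass at least $\epsilon^{T+1}$. If $N\epsilon^{T+1}\ge1$, Theorem 1 therefore certifies the margin $3L\eta$ with failure probability at most $(p+1)\psi(N\epsilon^{T+1})$.

The argument extends to the reachable set over the whole horizon.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $p<\infty$, and $\Phi$ is $L$-Lipschitz on $\mathcal R_{[T]}$. Let $(c,\gamma)$ solve (3) for all observed states at all times in $[T]$. Let $\beta\in(0,1)$, $\theta\in(0,2]$ and $0<r\le\min_{t\in[T]}\bar r_t$. If*
$$N\min_{t\in[T]}\kappa_tr^{n+mt}\ge\chi\big((T+1)\Lambda_\theta(p+1)/\beta\big),$$
*then $\mathcal R_{[T]}\subseteq\mathcal S(c,\gamma+(1+\theta)Lr)$ with probability at least $1-\beta$.*

*Proof:* Regard each trajectory as one sample, which is covered when all its states are covered. A data set misses a set of trajectories if its solution covers none of them. For each $t$, choose points $z_{t,j}\in\mathcal R_t$ as in the proof of Theorem 1. Let $A_{t,j}$ be the set of admissible trajectories with $\|\mathbf x(t)-z_{t,j}\|\le r$.

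Each $A_{t,j}$ has probability at least $\min_t\kappa_tr^{n+mt}$, and a trajectory lies in at most $(T+1)\Lambda_\theta$ of them. A smallest basis of the observed states is carried by at most $p+1$ trajectories. As in part (a) of Lemma 2, every critical set contains one of these trajectories. The proof of Lemma 3 and (6) now show that some $A_{t,j}$ is missed with probability at most $\beta$. If the inclusion fails at a point of $\mathcal R_t$, then $A_{t,j}$ is missed for the nearest $z_{t,j}$. □

### B. A lower bound for all estimators

In this subsection, $n\ge2$, $X_0=\mathbb B_n$, $U=\mathbb B_m$, and both distributions are uniform. The constants $L,L_x,L_u>0$ are arbitrary. Let $\kappa^\circ$ be the value of $\kappa_T$ in (8) for $\kappa_x=\kappa_u=1/2$.

An *estimator* is a measurable, possibly randomized, rule that returns a pair $(\hat c,\hat\gamma)$. It knows $\Phi$ and sees all states and inputs of the $N$ trajectories. It *succeeds* if
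$$\mathcal R_T\subseteq\mathcal S(\hat c,\hat\gamma)\quad\text{and}\quad\hat\gamma\le\gamma^*+\tau.$$
Let $N_p^*(\tau,\beta)$ be the least $N$ with the following property: for every $L$-Lipschitz $\Phi:\mathbb R^n\to\mathcal H$, some estimator succeeds with probability at least $1-\beta$ for every $f$ that satisfies (2) globally. Since $\gamma_N\le\gamma^*$, Theorem 2 gives upper bounds on $N_p^*$.

**Theorem 3.** *In the setting of this subsection, there is $c_0>0$, depending only on $n,m,T,L_x,L_u$, such that the following holds. Let $M$ be an integer with $2\le M\le p+1$. Let $\beta\in(0,1/4]$, $\vartheta\in(0,1/6]$ and $0<\tau\le c_0L\beta/M^3$. Then*
$$N_p^*(\tau,\beta)\ge\frac{1-\bar\epsilon}{\bar\epsilon}\ln\frac{\vartheta^2M}{2\beta},\qquad\text{where }\ \bar\epsilon:=\kappa^\circ\Big(\frac{\tau}{(1-3\vartheta)L}\Big)^d\le\frac12.\tag{12}$$

The proof is in the Appendix. Combining the two bounds gives the following.

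**Corollary 2.** *In the same setting, fix $\beta\in(0,1/4]$ and let $Z(\tau):=\kappa^\circ(\tau/L)^dN_p^*(\tau,\beta)$.*

*(i) If $p<\infty$ and $y:=\ln((p+1)/\beta)\ge6$, then, with $C$ depending only on $n$ and $d$,*
$$y-2\ln y-C\le\liminf_{\tau\to0}Z(\tau)\le\limsup_{\tau\to0}Z(\tau)\le y+(n+1)\ln y+C.$$

*(ii) If $p=\infty$, then*
$$\frac13\le\liminf_{\tau\to0}\frac{Z(\tau)}{\ln(1/\tau)}\le\limsup_{\tau\to0}\frac{Z(\tau)}{\ln(1/\tau)}\le1.$$

*Both upper bounds are achieved by the estimator $(c_N,\gamma_N+\tau)$.*

*Proof:* By Section II, $\kappa_T$ can be taken arbitrarily close to $\kappa^\circ$. For each such choice, the restriction $r\le\bar r_T$ holds once $\tau$ is small.

(i) Theorem 2(a) with $\theta=1/y$ gives
$$\limsup Z\le(1+1/y)^d\,\chi\big((1+2y)^ne^y\big)\le y+(n+1)\ln y+C.$$
Theorem 3 with $M=p+1$ and $\vartheta=1/y$ gives
$$\liminf Z\ge(1-3/y)^d(y-2\ln y-\ln2)\ge y-2\ln y-\ln 2-3d.$$

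(ii) By (10), $\bar\gamma=2L(L_x^T+L_u\sum_{l<T}L_x^l)$ bounds $\gamma^*$ for all $f$ and $\Phi$. Theorem 2(c) with $\theta<1$ and $\sigma=\theta\tau$ bounds the upper limit by $((1+\theta)/(1-\theta))^d$. Theorem 3 with $M=\lfloor(c_0L\beta/\tau)^{1/3}\rfloor$ shows that the lower limit is at least $(1-3\vartheta)^d/3$. Let $\theta,\vartheta\to0$. □

## V. Example

We evaluate the bounds for the disturbed LaSalle system of [1, Section V]. No simulation is involved. Its dynamics are smooth and it is sampled uniformly on a disc and an interval, so Assumptions 1–3 hold with $n=2$, $m=1$ and $T=10$. The sample size of [1, Theorem 2] grows like $\tau^{-44}$, while that of Theorem 2 grows like $\tau^{-12}$.

To compare with the violation-probability route, write the required sample size as $N=D\,\kappa_T^{-1}(L/\tau)^{12}$, with $\beta=10^{-3}$ and $\tau\to0$. That route requires $\sum_{i\le p}\binom Ni\epsilon^i(1-\epsilon)^{N-i}\le\beta$ with $\epsilon=D/N$. Theorem 2(a) with $\theta=0.01$ gives $D=1.01^{12}\chi(201^2(p+1)/\beta)$.

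| Features | $D$ from violation probability | $D$ from Theorem 2(a) |
|---|---|---|
| $p=21$, as in [1] | about $39$ | about $28$ |
| $p=10^4$ | more than $10^4$ | about $35$ |

For the covering argument, $D$ is unbounded as $\tau\to0$.

## VI. Conclusions

For Lipschitz systems and feature maps, and sampling distributions that satisfy a standardness condition, SVDD contains the reachable set after an enlargement of order $(\ln((p+1)/\beta)/N)^{1/(n+mT)}$. Versions of the bound hold in infinite-dimensional feature spaces. For $n\ge2$ and uniform sampling on Euclidean balls, the sample size for finite $p$ has the optimal leading term as $\tau\to0$ and then $(p+1)/\beta\to\infty$, with $\beta\le1/4$. In particular, the growth of the exponent with the horizon cannot be avoided with such data under Lipschitz continuity alone. For $p=\infty$, a factor of three remains between the two bounds.

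## Appendix

### Proof of Theorem 3

We use perturbations that are unlikely to be observed, as is usual in support estimation [20], [11]. The construction makes the perturbations visible only to trajectories whose initial state and inputs are all close to prescribed values. It also forces an estimator to enlarge its radius for each perturbation that it guards against.

Set
$$\mu=\tfrac12\min\{L_x,1\},\qquad c_0=\min\{(2\mu^2)^T/24,\ (2\kappa^\circ)^{-1/d}\},$$
$$Q=\lceil2M/\beta\rceil,\qquad\rho=\frac{\mu^T}{4MQ},\qquad h=\frac{\tau}{(1-3\vartheta)L},\qquad h_t=L_x^{t-T}h.$$
We have $h\le2c_0\beta/M^3\le c_0$, so $\bar\epsilon=\kappa^\circ h^d\le1/2$. Since $Q\le3M/\beta$,
$$h_t\le(2\mu)^{-T}h\le\frac{\mu^T\beta}{12M^3}\le\frac\rho M\le\frac\rho2<1,\qquad t\in[T].\tag{13}$$

**Step 1: The systems.** Divide the indices $i\in\{1,\dots,MQ\}$ into $M$ groups of size $Q$, and let $j(i)$ be the group of $i$. Put $\alpha_i=\frac12+\frac i{2MQ}$ and $b_{i,t}=\mu^t\alpha_i$ for $t\in[T]$. As $\mu\le1/2$, any two of the numbers $b_{i,t}$ are at least $2\rho$ apart.

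For $t<T$, let $I_{i,t}=[b_{i,t}-\rho/2,\,b_{i,t}+\rho/2]$. Define $G:\mathbb R\to\mathbb R$ to equal $b_{i,t+1}$ on $I_{i,t}$, to be affine between consecutive intervals, and to be constant beyond the outermost ones. If two centers are at distance $D$, their intervals are at distance at least $D/2$, and the values of $G$ differ by $\mu D$. Hence $G$ is $L_x$-Lipschitz.

Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^n$, and let $u^\circ\in\mathbb R^m$ be a unit vector. Define
$$a_{i,0}=\alpha_ie_1+\sqrt{1-\alpha_i^2}\,e_2,\qquad a_{i,t}=b_{i,t}e_1+(2+h_t)e_2\quad(1\le t<T),$$
$$k_{i,t}(x,u)=\big(h_{t+1}-L_x\|x-a_{i,t}\|-L_u\|u-u^\circ\|\big)_+\quad(0\le t<T).$$
For a set $J$ of indices, let
$$f_J(x,u)=G(\langle x,e_1\rangle)\,e_1+\Big(2+\sum_{t<T-1}\sum_ik_{i,t}(x,u)+\sum_{i\in J}k_{i,T-1}(x,u)\Big)e_2.$$

By (13), the support of $k_{i,t}$ is a closed convex set on which $\langle x,e_1\rangle\in I_{i,t}$. The supports are thus disjoint, and the first component of $f_J$ is constant on each of them. Outside their interiors, the second component is constant. Any segment in $\mathbb R^n\times\mathbb R^m$ therefore splits into finitely many pieces on which (2) holds. Adding these inequalities shows that $f_J$ satisfies (2) globally.

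**Step 2: The trajectories.** Given an initial state and inputs, define
$$\delta_{i,0}=\|\mathbf x(0)-a_{i,0}\|,\qquad\delta_{i,t+1}=L_x\delta_{i,t}+L_u\|\mathbf u(t)-u^\circ\|.$$
We claim that, for all $i$ and all $t,t'<T$,
$$k_{i,t'}(\mathbf x(t),\mathbf u(t))=\begin{cases}(h_{t+1}-\delta_{i,t+1})_+,&t'=t,\\0,&t'\ne t.\end{cases}\tag{14}$$

For $t=0$, this follows from the definitions and $\langle\mathbf x(0),e_2\rangle\le1$. Assume (14) at some $t\le T-2$, and note that $\delta_{i,t+1}\ge h_{t+1}$ implies $\delta_{i,t+2}\ge h_{t+2}$. There are two cases.

- If $\delta_{i,t+1}\ge h_{t+1}$ for all $i$, then $\langle\mathbf x(t+1),e_2\rangle=2$. So $\mathbf x(t+1)$ is at distance at least $h_{t'}$ from every $a_{i,t'}$, and both sides of (14) vanish at time $t+1$.
- Otherwise, since the supports are disjoint, exactly one $i$ has $\delta_{i,t+1}<h_{t+1}$. Then $\mathbf x(t+1)=a_{i,t+1}-\delta_{i,t+1}e_2$. Only $k_{i,t+1}$ can be nonzero at time $t+1$, and its value is $(h_{t+2}-\delta_{i,t+2})_+$.

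This proves (14).

Let $D_i=\{\delta_{i,T}<h\}\subset X_0\times U^T$. By (14), these sets are disjoint, and on $D_i$,
$$\mathbf x(T)=b_{i,T}e_1+\big(2+\mathbf 1_{i\in J}(h-\delta_{i,T})\big)e_2.\tag{15}$$
Outside their union, $\langle\mathbf x(T),e_2\rangle=2$ and the trajectory does not depend on $J$. In particular, $f_J$ and $f_{J\cup\{i\}}$ produce the same trajectory outside $D_i$.

By rotational symmetry, all $D_i$ have the same probability $\epsilon$. The points $a_{i,0}$ and $u^\circ$ lie on the unit spheres, so balls of radius $r$ around them have probability at most $r^n/2$ and $r^m/2$, respectively. The reversed form of (9) gives $\epsilon\le\kappa^\circ h^d=\bar\epsilon$.

**Step 3: The feature map.** Since $M\le p+1$, there are unit vectors $v_1,\dots,v_M\in\mathcal H$ with pairwise inner products $-1/(M-1)$. Their sum is zero. Let $o_i=b_{i,T}e_1+(2+\rho/2)e_2$ and
$$\Phi(x)=L\sum_i(\rho-\|x-o_i\|)_+\,v_{j(i)}.$$
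The balls $\mathbb B_n(o_i,\rho)$ have disjoint interiors, so $\Phi$ is $L$-Lipschitz by the segment argument of Step 1.

Write $R=L\rho/2$ and $g=Lh$. Then $\tau=(1-3\vartheta)g$, and $R\ge Mg/2$ by (13). Let $\mathcal J_k$ be the family of index sets with $k$ elements, all from different groups. Call a group *active* if it meets $J$. Put $R_j=R+g$ for active groups and $R_j=R$ for the others.

By (15), and since $\delta_{i,T}=0$ is attained, the set $\Phi(\mathcal R_T)$ of the system $f_J$ contains every point $R_jv_j$. By Step 2, it is contained in the union of the segments from $0$ to these points. That union lies in the convex hull of the $R_jv_j$, because $\sum_jv_j=0$.

Let $K=\lfloor\vartheta M\rfloor$ and $J\in\mathcal J_K$. The center $c=g\frac{M-1}M\sum_{j\text{ active}}v_j$ satisfies $\|c\|^2\le Kg^2$, and $\langle R_jv_j-c,v_j\rangle=R+gK/M$ for all $j$. Therefore
$$\gamma^*\le\sqrt{(R+gK/M)^2+Kg^2}\le R+\frac{gK}M+\frac{Kg^2}{2R}\le R+2\vartheta g.\tag{16}$$

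Say that an output $(\hat c,\hat\gamma)$ *guards* group $j$ if $\|(R+g)v_j-\hat c\|\le\hat\gamma$. A successful output for $f_J$ guards every active group, and its ball contains $Rv_j$ for every other group. Hence, for all $j$,
$$\hat\gamma\ge R+g\,\mathbf 1_{j\text{ guarded}}-\langle\hat c,v_j\rangle.$$
Averaging over $j$ removes the last term. On the other hand, success and (16) give $\hat\gamma\le R+(1-\vartheta)g$. So a successful output leaves at least $\vartheta M$ groups unguarded.

**Step 4: Counting failures.** Suppose that an estimator succeeds with probability at least $1-\beta$ for every $f_J$. Run it on all these systems with the same initial states, inputs and internal randomness. Call $D_i$ *unvisited* if none of the $N$ samples lies in it. This has probability $\pi_0=(1-\epsilon)^N$.

For $J\in\mathcal J_K$ and $i$ in an inactive group, let $E_{J,i}$ be the event that the estimator succeeds on $f_J$, leaves group $j(i)$ unguarded, and $D_i$ is unvisited. On this event, the data and the output for $J'=J\cup\{i\}$ equal those for $J$. So the estimator fails on $f_{J'}$, and $j(i)$ is the only active group of $J'$ that it leaves unguarded.

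For fixed $J'\in\mathcal J_{K+1}$, the events $E_{J'\setminus\{i\},i}$ with $i\in J'$ are thus disjoint, and their probabilities sum to at most $\beta$. Moreover,
$$\frac{|\mathcal J_{K+1}|}{|\mathcal J_K|}=\frac{Q(M-K)}{K+1}\le\frac Q\vartheta.$$
Summing over $J'$, we find some $J\in\mathcal J_K$ with
$$\sum_i\mathbb P\{E_{J,i}\}\le\beta Q/\vartheta.\tag{17}$$

Let $W_j$ be the number of unvisited sets $D_i$ in group $j$. Its mean is $Q\pi_0$. Two given sets are both unvisited with probability $(1-2\epsilon)^N\le\pi_0^2$, so its variance is at most $Q\pi_0$. Hence
$$\mathbb E(Q\pi_0-W_j)_+=\tfrac12\mathbb E|W_j-Q\pi_0|\le\tfrac12\sqrt{Q\pi_0}.$$
Using Step 3, $\beta\le1/4$ and $W_j\ge Q\pi_0-(Q\pi_0-W_j)_+$, we obtain
$$\sum_i\mathbb P\{E_{J,i}\}=\mathbb E\Big[\mathbf 1_{\text{success on }f_J}\sum_{j\text{ unguarded}}W_j\Big]\ge\frac34\vartheta MQ\pi_0-\frac M2\sqrt{Q\pi_0}.\tag{18}$$

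Suppose that $\pi_0>2\beta/(\vartheta^2M)$. Then $Q\pi_0>4/\vartheta^2$, so the right side of (18) exceeds $\frac12\vartheta MQ\pi_0>\beta Q/\vartheta$. This contradicts (17). Consequently,
$$(1-\bar\epsilon)^N\le\pi_0\le\frac{2\beta}{\vartheta^2M}.$$
Taking logarithms and using $-\ln(1-\bar\epsilon)\le\bar\epsilon/(1-\bar\epsilon)$ gives (12). □

## References

[1] Z. Wang, B. Chen, R. M. Jungers, and L. Yu. Data-driven reachability analysis of Lipschitz nonlinear systems via support vector data description. In *62nd IEEE Conference on Decision and Control*, 2023.

[2] M. Althoff, G. Frehse, and A. Girard. Set propagation techniques for reachability analysis. *Annual Review of Control, Robotics, and Autonomous Systems*, 4:369–395, 2021.

[3] A. Devonport and M. Arcak. Estimating reachable sets with scenario optimization. In *Learning for Dynamics and Control*, pages 75–84, 2020.

[4] E. Dietrich, H. Krasowski, and M. Arcak. Probably approximately correct guarantees for data-driven reachability analysis: A theoretical and empirical comparison. arXiv:2604.02953, 2026.

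[5] M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *Journal of Machine Learning Research*, 22, 2021.

[6] D. M. J. Tax and R. P. W. Duin. Support vector data description. *Machine Learning*, 54:45–66, 2004.

[7] Z. Wang and R. M. Jungers. Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis. In *61st IEEE Conference on Decision and Control*, pages 5668–5673, 2022.

[8] Z. Wang and R. M. Jungers. On objective function value performance of the scenario approach under regularity conditions. *IEEE Transactions on Automatic Control*, 2024.

[9] L. Devroye and G. L. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM Journal on Applied Mathematics*, 38(3):480–488, 1980.

[10] T. Lew, L. Janson, R. Bonalli, and M. Pavone. A simple and efficient sampling-based algorithm for general reachability analysis. In *Learning for Dynamics and Control*, pages 1086–1099, 2022.

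[11] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.

[12] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473, 2026.

[13] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

[14] T. Kanamori and A. Takeda. Worst-case violation of sampled convex programs for optimization with uncertainty. *Journal of Optimization Theory and Applications*, 152:171–197, 2012.

[15] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60(1):46–58, 2015.

[16] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

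[17] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[18] G. Calafiore and M. C. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46, 2005.

[19] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40(1):14–22, 2008.

[20] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[21] A. Cuevas and A. Rodríguez-Casal. On boundary estimation. *Advances in Applied Probability*, 36(2):340–354, 2004.
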